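\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{asmp}{Assumption}
\newtheorem{defn}{Definition}

\newcommand{\w}{\mathbf{w}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\err}{\operatorname{err}_{\mathrm{gen}}}

\title{Noisy Truncated SGD: A Short Proof of the Generalization Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noisy Truncated SGD (NT-SGD) discards the small coordinates of each stochastic gradient and adds Gaussian noise. Zhou, Li and Banerjee bounded its generalization error by $O(\sqrt T/(n\sigma))$ for $T$ steps, $n$ samples and noise level $\sigma$, without convexity or smoothness. Existing proofs of such bounds estimate a distance between Gaussian mixtures and then accumulate it over the iterations. We give a proof that needs neither step. We differentiate the expected loss with respect to the sampling weight of one example. The derivative is $1/n$ times the correlation of the loss with a sum of $T$ orthogonal random variables, so the Cauchy--Schwarz inequality gives the bound. The argument takes about a page and recovers the full theorem, with a smaller constant and a weaker step size condition. We also determine how the statement depends on the truncation rule.
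\end{abstract}

\section{Introduction}
\label{sec:intro}

On a non-convex loss, two runs of stochastic gradient descent (SGD) on nearly identical training sets can end far apart. Adding noise helps, because the two outputs can then be close in distribution even when individual trajectories separate. \citet{zhou2021} use this effect to analyze NT-SGD. Their generalization theorem (Theorem~6, in their Section~5.2) concerns a loss bounded by $C$, gradients bounded by $G$, cut rate $\varepsilon^2$, batch size one, step sizes $\eta_t$, and noise of standard deviation $\sigma\eta_t^{1/2+\beta}$. It states that if
\begin{equation}\label{eq:step}
\frac{(1-\varepsilon^2)G^2\,\eta_t^{1-2\beta}}{\sigma^2}\le\frac{\ln 4}{12}\qquad\text{for all } t,
\end{equation}
then the expected generalization error is $O(B)$, where
\begin{equation}\label{eq:B}
B=\frac{CG}{n\sigma}\sqrt{(1-\varepsilon^2)\sum_{t=1}^T\eta_t^{1-2\beta}}~.
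\end{equation}
Their proof arrives at $8B$. It embeds each update in a diffusion and tracks the Hellinger distance through Fokker--Planck equations.

The difficulty is to obtain the factors $1/n$ and $\sqrt T$ together. This requires keeping the sampled index hidden, and each update is then a mixture of $n$ Gaussians. The shortest proof we know of a bound of this type, due to \citet{banerjee2022}, avoids diffusions. It still estimates a divergence between two such mixtures, sums it by a chain rule, and converts the sum back to a statement about the loss.

In this paper, we study a single run and vary its sampling distribution. The proof consists of three observations.
\begin{enumerate}
\item The expected loss is a polynomial in the sampling weights, and replacing one example moves weight $1/n$. By the product rule, it suffices to bound the sum over $t$ of the effect of forcing step $t$ to use a given example.
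\item Forcing the example at step $t$ is the same as shifting the noise at step $t$. This multiplies the integrand by an explicit factor $R_t$.
\item The variables $R_t-1$ are orthogonal, so their sum has size $\sqrt T$.
\end{enumerate}
No mixture density is written down, and there is no recursion over iterations. The only integral we evaluate is the Gaussian moment generating function.

We then examine two points of scope. The factor $1-\varepsilon^2$ in \eqref{eq:B} comes from the way the proofs of \citet{zhou2021} specify the truncation, which differs from their pseudo-code. We treat both rules. Their paper also has a separate theorem on escaping saddle points. We do not reprove it, since it has a counterexample as stated.

Section~\ref{sec:related} discusses earlier proofs and the ideas we borrow, and Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:ntsgd} presents the results, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the Appendix.

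\section{Related work}
\label{sec:related}

{\bf Noisy gradient methods.} \citet{mou2018} proved the $O(\sqrt T/n)$ stability bound for stochastic gradient Langevin dynamics by the Fokker--Planck method, which \citet{zhou2021} adapted to NT-SGD. \citet{li2020} gave a discrete-time proof from the chain rule for the Kullback--Leibler (KL) divergence and an estimate for Gaussian mixtures. \citet{banerjee2022} simplified that estimate and extended it to exponential families. These last two papers also give data-dependent bounds, which we do not pursue.

{\bf Subsampling in differential privacy.} The same mixtures occur in the analysis of private SGD \citep{abadi2016}. The subsampling theorem of \citet{wang2019} at R\'enyi order two, followed by adaptive composition \citep{mironov2017}, bounds the R\'enyi divergence between neighboring runs by $4V/n^2$, with $V$ as in \eqref{eq:V} below. Converting this to total variation gives our Theorem~\ref{theo:main} up to a constant, so our contribution is the proof and not the rate. \citet{mahloujifar2022} bound the total variation directly, by reducing the composition one step at a time to an extremal Gaussian mixture.

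{\bf Derivatives in the sampling distribution.} \citet{aminian2023} express generalization error through a derivative along the segment between neighboring empirical measures, and apply this to KL-regularized risk minimizers. We use the same segment. Our derivative formula is the product rule behind the Margulis--Russo formula \citep{margulis1974,russo1981}. Bounding such a derivative by orthogonality and Cauchy--Schwarz is the classical argument for the square-root bound on the total influence of a monotone Boolean function \citep{odonnell2014}, and it also underlies the Cram\'er--Rao inequality. Writing the sensitivity of a Markov chain through likelihood ratios is standard in simulation \citep{glynn1990}. We combine these ideas with a shift of the injected noise. We are not aware of an earlier stability proof along these lines.

\section{Background and Preliminaries}
\label{sec:prelim}

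Let $S=(z_1,\dots,z_n)$ consist of independent draws from a distribution $\cP$. For a loss $\ell$ and a parameter $\w\in\R^p$, the empirical and population risks are
\[
\cL_S(\w)=\frac1n\sum_{i=1}^n\ell(\w,z_i),\qquad \cL_{\cP}(\w)=\E_{z\sim\cP}[\ell(\w,z)]~.
\]
We impose the same conditions on the loss as the theorem we are proving.

\begin{asmp}\label{asmp:bounded}
For all $\w$ and $z$, we have $|\ell(\w,z)|\le C$ and $\|\nabla\ell(\w,z)\|\le G$.
\end{asmp}

\textbf{Notations.} The Euclidean norm is $\|\cdot\|$. The point mass at $z$ is $\delta_z$, and $\mu_S=\frac1n\sum_i\delta_{z_i}$ is the empirical measure. Two datasets of size $n$ are \emph{neighbors} if they differ in at most one position. All functions are assumed measurable.

\textbf{Generalization via Stability.} For a randomized algorithm $\cA$, write
\[
\err(\cA(S))=\E_{S,\cA}\big[\cL_S(\cA(S))-\cL_{\cP}(\cA(S))\big]~.
\]

\begin{defn}[Uniform stability]
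We call $\cA$ $\alpha$-uniformly stable if $|\E_{\cA}\,\ell(\cA(S),u)-\E_{\cA}\,\ell(\cA(S'),u)|\le\alpha$ for all neighbors $S,S'$ and every example $u$.
\end{defn}

The following fact is standard \citep{bousquet2002,hardt2016}. We include its short proof.

\begin{restatable}{theo}{theostab}\label{theo:stab}
If the loss is bounded and $\cA$ is $\alpha$-uniformly stable, then $|\err(\cA(S))|\le\alpha$.
\end{restatable}

\section{Noisy Truncated SGD (NT-SGD)}
\label{sec:ntsgd}

Let $h(\w,z)$ be the truncated gradient, obtained from $\nabla\ell(\w,z)$ by zeroing the coordinates whose magnitude is below a threshold. The proofs of \citet{zhou2021} specify the threshold for cut rate $\varepsilon^2\in[0,1]$ by $\|h\|^2=(1-\varepsilon^2)\|\nabla\ell\|^2$. This is stated in their Appendices~B and~C and used for the generalization theorem in their Appendix~D. We need only the consequence
\begin{equation}\label{eq:trunc}
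\|h(\w,z)\|^2\le(1-\varepsilon^2)G^2~.
\end{equation}
Section~\ref{sec:scope} covers the rule in their pseudo-code.

Fix $\sigma>0$, $\beta\in[0,\frac12]$ and step sizes $\eta_1,\dots,\eta_T>0$. Given a finitely supported distribution $\mu$ on examples, consider
\begin{equation}\label{eq:update}
\w_t=\w_{t-1}-\eta_t\,h(\w_{t-1},x_t)+\sigma\eta_t^{\frac12+\beta}\xi_t,
\qquad x_t\sim\mu,\quad \xi_t\sim\mathcal N(0,\mathbb I)~.
\end{equation}
The inputs $\w_0,x_1,\xi_1,\dots,x_T,\xi_T$ are independent, and the law of $\w_0$ does not depend on $\mu$. We write $\E_\mu$ for the expectation over these inputs. NT-SGD on $S$ with batch size one is the case $\mu=\mu_S$.

\subsection{Generalization Bound}
\label{sec:gen}

Let $\Gamma$ be any uniform upper bound on $\|h\|$, and set
\begin{equation}\label{eq:V}
a_t=\frac{\eta_t^{\frac12-\beta}}{\sigma},\qquad V=\sum_{t=1}^T\Big(e^{4\Gamma^2a_t^2}-1\Big)~.
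\end{equation}
For a bounded function $f:\R^p\to\R$ and an example $z$ with $\mu(z)>0$, define the \emph{influence}
\[
I_\mu(z)=\sum_{t=1}^T\Big(\E_\mu[f(\w_T)\mid x_t=z]-\E_\mu[f(\w_T)]\Big)~.
\]
Bounding the terms separately would give linear growth in $T$. However, they are the correlations of the one variable $f(\w_T)$ with $T$ orthogonal variables, so they cannot all be large.

\begin{restatable}{lemm}{lemminf}\label{lemm:inf}
If $|f|\le C$ and $\mu(z)>0$, then $|I_\mu(z)|\le C\sqrt V$.
\end{restatable}

Now let $S'$ be obtained from $S$ by replacing $z$ with $z'$. Along the segment from $\mu_{S'}$ to $\mu_S$, the derivative of $\E_\mu[f(\w_T)]$ equals $(I_\mu(z)-I_\mu(z'))/n$. This gives the main result.

\begin{restatable}{theo}{theomain}\label{theo:main}
Under Assumption~\ref{asmp:bounded}, NT-SGD with any step sizes is $(2C\sqrt V/n)$-uniformly stable. In particular, with the truncation \eqref{eq:trunc} and the step size condition \eqref{eq:step},
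\[
|\err(\w_T)|\le\frac{4\sqrt2\,CG}{n\sigma}\sqrt{(1-\varepsilon^2)\sum_{t=1}^T\eta_t^{1-2\beta}}~.
\]
\end{restatable}

The second assertion is Theorem~6 of \citet{zhou2021}, for all $n$, $p$, $T$, $\beta$ and $\varepsilon$, with $4\sqrt2$ in place of $8$. The proof also allows $1/4$ in place of $(\ln 4)/12$ in \eqref{eq:step}. It is unchanged if $f$ depends on the whole trajectory, so the bound covers an averaged or uniformly sampled iterate as well.

Compared to \citet{banerjee2022}, we dispense with five steps: bounding the loss gap by the Hellinger distance, bounding that by KL, passing from outputs to trajectories by data processing, applying the chain rule, and reducing the KL divergence of two mixtures to an integral of three densities. The privacy route likewise needs a mixture inequality, a composition theorem and a conversion to expectations. Here the product rule supplies the factor $1/n$ as an identity, and orthogonality supplies the square root. The one computation left is the variance of the likelihood ratio of two single Gaussians.

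\subsection{Scope of the Statement}
\label{sec:scope}

Since coordinates are deleted whole, a prescribed fraction of the squared norm cannot always be attained exactly. The pseudo-code of \citet[Algorithm~2]{zhou2021} rounds up and keeps \emph{at least} a fraction $1-\varepsilon^2$, so \eqref{eq:trunc} may fail for it. The first assertion of Theorem~\ref{theo:main} still applies with $\Gamma=G$. The next result describes what becomes of the second.

\begin{restatable}{prop}{propround}\label{prop:round}
Suppose Assumption~\ref{asmp:bounded} and \eqref{eq:step} hold, and the truncation keeps at least a fraction $1-\varepsilon^2>0$ of the squared norm. Then $|\err(\w_T)|\le K_\varepsilon B$, where $K_\varepsilon$ depends only on $\varepsilon$, and one may take $K_\varepsilon=8$ for $\varepsilon^2\le\frac12$. No valid choice of $K_\varepsilon$ stays bounded as $\varepsilon\to1$.
\end{restatable}

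Thus any proof with an absolute constant must rely on a convention such as \eqref{eq:trunc}, as the original proof does.

Finally, Theorem~5 of \citet{zhou2021}, in their Section~5.1, concerns a loss with $L$-Lipschitz gradient and $\rho$-Lipschitz Hessian. Starting from a saddle point whose least Hessian eigenvalue is at most $-\sqrt{\rho\gamma}$, it asserts an expected decrease of $3\sqrt\gamma\,G/(2\sqrt\rho)$. This can exceed the entire decrease available.

\begin{restatable}{prop}{propsaddle}\label{prop:saddle}
The loss $\ell((u,v),z)=\cos u-\cos v$ on $\R^2$, with the origin as starting point, is a counterexample to Theorem~5 of \citet{zhou2021} as stated.
\end{restatable}

The example concerns the stated size of the decrease. It does not contradict the qualitative claim that noise helps to leave saddle points, and it has no effect on the generalization bound.

\section{Conclusions}
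\label{sec:conclusion}

We proved the generalization bound for NT-SGD from the product rule, a Gaussian shift and the Cauchy--Schwarz inequality. The argument separates the roles of the parameters. The sample size enters only through the distance between neighboring empirical measures, the number of steps only through an orthogonal sum, and the truncation only through the norm of the truncated gradient.

\appendix

\section{Proofs for Sections \ref{sec:prelim} and \ref{sec:gen}}

\theostab*

\begin{proof}
Let $S^{(i)}$ be $S$ with $z_i$ replaced by a fresh draw from $\cP$. It has the same law as $S$ and is independent of $z_i$, so $\E\,\ell(\cA(S^{(i)}),z_i)=\E\,\cL_{\cP}(\cA(S))$. Hence
\[
\err(\cA(S))=\frac1n\sum_{i=1}^n\E\big[\ell(\cA(S),z_i)-\ell(\cA(S^{(i)}),z_i)\big]~.
\]
Conditioning on the two datasets bounds each term by $\alpha$ in absolute value.
\end{proof}

\lemminf*

\begin{proof}
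Define
\[
d_t=a_t\big(h(\w_{t-1},x_t)-h(\w_{t-1},z)\big),\qquad
R_t=\exp\big(\langle d_t,\xi_t\rangle-\tfrac12\|d_t\|^2\big)~.
\]
The vector $d_t$ does not depend on $\xi_t$, and $\|d_t\|\le2\Gamma a_t$. By \eqref{eq:update}, replacing $x_t$ with $z$ produces the same $\w_t$, and hence the same $\w_T$, as replacing $\xi_t$ with $\xi_t+d_t$. Translating a standard Gaussian by $d_t$ multiplies its density by $R_t$. Since the inputs are independent, integrating first over $\xi_t$ with all other inputs fixed gives
\begin{equation}\label{eq:shift}
\E_\mu[f(\w_T)\mid x_t=z]=\E_\mu[f(\w_T)R_t]~.
\end{equation}

Again integrating over $\xi_t$ alone, the identity $\E\,e^{\langle v,\xi_t\rangle}=e^{\|v\|^2/2}$ shows that $R_t-1$ has mean $0$ and second moment $e^{\|d_t\|^2}-1$. For $s<t$, the variable $R_s$ does not depend on $\xi_t$, so $\E_\mu[(R_s-1)(R_t-1)]=0$. By \eqref{eq:shift}, Cauchy--Schwarz and this orthogonality,
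\[
|I_\mu(z)|=\Big|\E_\mu\Big[f(\w_T)\sum_{t=1}^T(R_t-1)\Big]\Big|
\le C\Big(\sum_{t=1}^T\E_\mu\big[(R_t-1)^2\big]\Big)^{1/2}\le C\sqrt V~.\qedhere
\]
\end{proof}

\theomain*

\begin{proof}
Let $S'$ be obtained from $S$ by replacing $z$ with $z'$, and let $f=\ell(\cdot,u)$ for any example $u$. For $\theta\in[0,1]$ put
\[
\mu_\theta=(1-\theta)\mu_{S'}+\theta\mu_S,\qquad\text{so that}\qquad
\frac{d\mu_\theta}{d\theta}=\frac{\delta_z-\delta_{z'}}{n}~.
\]
Let $F(y)$ be the mean of $f(\w_T)$ when \eqref{eq:update} uses the fixed examples $y=(y_1,\dots,y_T)$. It does not depend on $\theta$, and
\[
\Phi(\theta):=\E_{\mu_\theta}[f(\w_T)]=\sum_{y\in(S\cup S')^T}F(y)\prod_{t=1}^T\mu_\theta(y_t)
\]
is a polynomial. For $0<\theta<1$, both $z$ and $z'$ have positive mass, and the product rule gives
\[
\Phi'(\theta)=\frac1n\sum_{t=1}^T\Big(\E_{\mu_\theta}[f(\w_T)\mid x_t=z]-\E_{\mu_\theta}[f(\w_T)\mid x_t=z']\Big)
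=\frac{I_{\mu_\theta}(z)-I_{\mu_\theta}(z')}{n}~.
\]
Lemma~\ref{lemm:inf} yields $|\Phi(1)-\Phi(0)|\le2C\sqrt V/n$, which is the stability claim.

Under \eqref{eq:trunc}, take $\Gamma^2=(1-\varepsilon^2)G^2$. Then \eqref{eq:step} gives $4\Gamma^2a_t^2\le1$. Since $e^x-1\le2x$ on $[0,1]$, we have $V\le8\Gamma^2\sum_ta_t^2$, and Theorem~\ref{theo:stab} gives the stated bound.
\end{proof}

\section{Proofs for Section \ref{sec:scope}}

\propround*

\begin{proof}
Deleting coordinates does not increase the norm, so Theorems~\ref{theo:stab} and~\ref{theo:main} give $|\err(\w_T)|\le2C\sqrt V/n$ with $\Gamma=G$. By \eqref{eq:step},
\[
4G^2a_t^2\le\kappa:=\frac{\ln4}{3(1-\varepsilon^2)}~.
\]
Using $e^x-1\le e^\kappa x$ on $[0,\kappa]$, we may take $K_\varepsilon=4e^{\kappa/2}/\sqrt{1-\varepsilon^2}$. If $\varepsilon^2\le\frac12$, then $\kappa<1$, and $e^x-1\le2x$ gives the constant $4\sqrt2/\sqrt{1-\varepsilon^2}\le8$.

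For the last claim, let $p=1$, let $\cP$ be uniform on $\{-1,1\}$, and let $\ell(w,z)=z\sin w$. Then $C=G=1$ and $\cL_{\cP}=0$. There is only one coordinate, so the truncation does nothing for any $\varepsilon<1$. Take $w_0=0$, $T=1$, $\beta=\frac12$, $\sigma=1$ and $\eta_1=\eta=3\pi/2$. Then $w_1=\eta(\xi_1-x_1)$ and $\E[\sin w_1\mid S,x_1]=e^{-\eta^2/2}x_1$. Writing $\bar z=\frac1n\sum_iz_i=\E[x_1\mid S]$, we obtain
\[
\err(w_1)=\E[\bar z\sin w_1]=e^{-\eta^2/2}\,\E[\bar z^2]=\frac{e^{-\eta^2/2}}{n}~.
\]
This is positive and independent of $\varepsilon$. As $\varepsilon\to1$, condition \eqref{eq:step} eventually holds and $B=\sqrt{1-\varepsilon^2}/n\to0$.
\end{proof}

\propsaddle*

\begin{proof}
Here $G=\sqrt2$ and $L=\rho=1$. The origin is stationary with Hessian $\operatorname{diag}(-1,1)$, so we may take $\gamma=1$. The loss is $0$ at the origin and at least $-2$ everywhere, whereas the asserted decrease is $3\sqrt2/2>2$.

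It remains to check that the conditions of that theorem on the step size $\eta$, the number of steps $\tau$ and the noise level $\sigma$ can be met together. With these constants, its equation for $\eta$ reads
\[
\eta=c\,\Lambda_\tau,\qquad c=\frac1{1152\sqrt2},\qquad
\Lambda_\tau=1+\Big(\frac{1-\eta}{1+\eta}\Big)^{2\tau}\in[1,2]~.
\]
For every $\tau$, the intermediate value theorem gives a solution $\eta\in[c,2c]$. The required lower bound on $\tau$ is a continuous function of $\eta$ on this interval, so every sufficiently large $\tau$ meets it. The condition on $\sigma$ is only a lower bound.
\end{proof}

\end{document}
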